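# Limits of Separate Density Estimation for Classification with Independent Coordinates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Classification rules which score each class from that class's own training data, as Bayes-type rules with estimated densities do, are studied for independent coordinates. For every such rule, every dimension, and every training size, there are densities, equally informative in all coordinates, on which its larger conditional error is essentially no smaller than the Bayes error of a single coordinate. A rule which pools three training vectors per class has exponentially small error on the same densities. Suppose all coordinates are continuous and have Kolmogorov distance at least $\varepsilon$. Then uniformly perfect discrimination by separate scores, with some fixed training size, is possible for $\varepsilon>e^{-1/2}$ and impossible for $\varepsilon<e^{-1/2}$. When separation is measured by a general countable class of sets, it is possible for every $\varepsilon>0$ exactly when the class has finite Littlestone dimension.**

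## I. Introduction

Van Ness [16] studied whether the probability of correct classification tends to one when independent coordinates are added and the training size stays fixed. His rules estimate each class density from its own sample and compare the two estimates at the observed vector. He showed by example that a particular estimate can fail, and concluded that further results would need more information about the densities and the estimates. This correspondence asks what can be achieved by the best possible choice of estimates.

Many classifiers are now known to discriminate perfectly with fixed training size under suitable conditions. The behavior of distance rules is described by Hall *et al.* [8]. Roy *et al.* [15] and Choudhury *et al.* [4] dispense with moment conditions by using a Cramér–von Mises distance between marginals, computed from the pooled samples. Bleakley and Ramdas [3] show that a kernel comparison with one observation per class beats chance for each fixed pair of distinct distributions. One might therefore expect sufficiently good density estimates to match the pooled rules. We show that they cannot.

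The closest earlier work on the cost of treating the classes separately is that of Goldberg [6], who asked whether it restricts distribution-free learning, and Long *et al.* [11], who constructed a special learning problem on which it fails. Here the failure is shown for real variables whose Bayes regions are intervals, and its boundary is located, both in the degree of separation and in the kind of sets which separate.

Several tools are borrowed. Ramsey's theorem was used to reduce algorithms to comparisons in [12], and to connect private learning with the Littlestone dimension in [1]. Our Proposition 2 is related to the lexicographic Ramsey theorem of [5]. The potential function in Section VII adapts martingale constructions from [13] and [14].

## II. Notation and Separate Rules

A *problem* is a list of pairs $(f_i,g_i)$, $i=1,\dots,N$, of probability distributions. Observation vectors have distribution $\prod f_i$ in class $C_1$ and $\prod g_i$ in class $C_2$. The training data are $m$ vectors from $C_1$, forming an array $Y=(Y_{ji})$, and $m$ vectors from $C_2$, forming $Z=(Z_{ji})$. The vector to be classified is $X$. Given its class, all these vectors are independent. We write $Y_i$ and $Z_i$ for the training data in coordinate $i$.

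Let $Q_1$ and $Q_2$ be the error probabilities given $C_1$ and $C_2$, averaged over the training data, and let $Q=\max(Q_1,Q_2)$. With equal priors the probability of misclassification lies between $Q/2$ and $Q$.

A rule is *separate* if it chooses $C_1$ exactly when

$$\hat f_N(X;Y)\ge \hat g_N(X;Z), \tag{2a}$$

where $\hat f_N$ and $\hat g_N$ are arbitrary measurable real functions. They need not be products, integrate to one, or be formed by the same method. Nearest neighbor rules are separate. So are quadratic and Parzen rules, provided the covariance or window for each class is chosen from that class's data.

A separate rule is *additive* if it chooses $C_1$ exactly when

$$V_N=\sum_{i=1}^N\,[a_i(X_i,Y_i)-b_i(X_i,Z_i)]\ge0. \tag{2b}$$

The product-form rules of [16, Sec. V], with positive estimates, are of this kind.

For a class $\mathcal A$ of measurable sets, a problem is *$\varepsilon$-separated by $\mathcal A$* if

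$$\|f_i-g_i\|_{\mathcal A}\equiv\sup_{A\in\mathcal A}|f_i(A)-g_i(A)|\ge\varepsilon\qquad\text{for all } i.$$

Until Section VII the coordinates are real and $\mathcal A$ is the class of half-lines, so that this is the Kolmogorov distance.

Such problems are easy when the samples may be pooled. The following variant of the rules in [4], [15] is included for comparison.

*Proposition 1:* With $m=3$ there is a rule such that $Q\le\exp(-N\varepsilon^6/288)$ for every $\varepsilon$-separated problem.

*Proof:* Choose $C_1$ when $\sum v_i\ge0$, where

$$v_i=\sum_{w\in(Y_{1i},Z_{1i})}(1_{Y_{2i}\le w}-1_{Z_{2i}\le w})(2\cdot1_{X_i\le w}-1_{Y_{3i}\le w}-1_{Z_{3i}\le w}).$$

Let $F,G$ be the distribution functions of $f_i,g_i$. The mean of $v_i$ is $\int(F-G)^2\,d(F+G)$ given $C_1$, and the negative of this given $C_2$.

If $G(t)<u\le F(t)$, then $F-G\ge u-G(t)$ at the point $F^{-1}(u)$. Integrating over $u$, and arguing likewise with $F$ and $G$ interchanged, we find that the integral is at least $\varepsilon^3/3$. Since $|v_i|\le4$, Hoeffding's inequality [9] gives the result. Q.E.D.

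## III. A Counterexample

We begin in the setting of [16], with one infinite sequence of coordinates.

*Theorem 1:* Fix $m$ and an additive rule whose terms $a_i,b_i$ do not depend on $N$. There is a sequence of finitely supported pairs $(f_i,g_i)$, each at Kolmogorov distance $1/4$, for which $\limsup_{N\to\infty}Q\ge c$. Here $c>0$ depends only on $m$.

*Proof:* Put

$$p=(8m+4)^{-(2m+1)},\qquad B=3+2/p,\qquad \gamma=\tfrac14\sqrt{p/(2B)}.$$

Fix $i$ and an integer $T\ge2^{i+2}/\gamma$. Restrict all observations in coordinate $i$ to $I_0=\{1,\dots,2^T\}$. Let $R_i$ be the maximum minus the minimum of $v_i=a_i(x,y)-b_i(x,z)$ on such data.

Take one maximizing and one minimizing array, and let $\rho$ give weight $1/(4m+2)$ to each of their entries. For a dyadic subinterval $I$ of $I_0$, let $h_I$ be the average of $\rho$ and the uniform distribution on $I$.

Fix an $m$-tuple $y_0$ and put $s(x,y)=(a_i+b_i)(x,y)-(a_i+b_i)(x,y_0)$, so that $|s|\le2R_i$. Let $S(J,I)$ be the mean of $s$ when $x$ is drawn from $h_J$ and $y$ is an independent sample from $h_I$.

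Choose $I_0\supset I_1\supset\dots\supset I_T$ by taking a random half at each step. Given $I_t$, the mean of $S(I_{t+1},I_t)$ is $S(I_t,I_t)$. Hence

$$\sum_{t<T}E[S(I_{t+1},I_{t+1})-S(I_{t+1},I_t)]=E\,S(I_T,I_T)-S(I_0,I_0)\le4R_i.$$

Some interval $I$ therefore has a half $J$ with $S(J,J)-S(J,I)\le\gamma2^{-i}R_i$. The Kolmogorov distance between $h_J$ and $h_I$ is $1/4$.

Do this for every $i$ and consider two experiments. In the first, $(f_i,g_i)=(h_J,h_I)$ and $X$ comes from $C_1$. In the second, $(f_i,g_i)=(h_I,h_J)$ and $X$ comes from $C_2$. The means of $v_i$ differ by exactly $S(J,J)-S(J,I)$.

Let $R=\max_{i\le N}R_i$. If $R=0$, then $V_N$ is the same constant in both experiments, and the rule always errs in one of them. Otherwise

$$E_1V_N-E_2V_N<\gamma R. \tag{3a}$$

In either experiment each extreme array has probability at least $p$, so $\operatorname{var}v_i\ge pR_i^2/2$. Thus $W=V_N-EV_N$ has variance $\sigma^2\ge pR^2/2$, and

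$$EW^4\le3\sigma^4+R^2\sigma^2\le B\sigma^4.$$

By Hölder's inequality, the positive and negative parts of $W$ each have mean at least $\sigma/(2\sqrt B)$. By the Paley–Zygmund inequality, each of the events $W\ge\gamma R$ and $W\le-\gamma R$ has probability at least $c=1/(16B)$.

If $E_2V_N\ge0$, the error in the second experiment is at least $c$. If not, (3a) shows that the error in the first is at least $c$. One of the two sequences is thus bad for infinitely many $N$. Q.E.D.

The remaining results cover all rules (2a). They are worst-case statements: the unfavorable problem may depend on $m$, $N$, and the rule.

## IV. Reduction to Order Patterns

Call data $(x,y,z)$ *untied* if the $2m+1$ entries in each coordinate are distinct. Their *pattern* is the list of the $N$ orderings of these entries. Let $r$ and $s$ denote the restrictions of the pattern to $(x,y)$ and to $(x,z)$.

A decision function $\Phi$ of the pattern will be called *simple* if it has the following two properties.

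1) For each $r$ there is a single entry $\ell(r)$ of the array $y$ such that $\Phi$ is determined by $r$, $s$, and the number of entries of $z$ lying below $y_{\ell(r)}$ in the same coordinate.

2) There are real numbers $\alpha(r),\beta(s)$ such that, for each $(r,s)$, at least one pattern with these restrictions receives the decision "$C_1$ if $\alpha(r)\ge\beta(s)$, and $C_2$ otherwise."

It is important that $\ell(r)$ does not depend on $s$.

*Proposition 2:* Let $K\ge(m+2)(m+4)$. There is an $M=M(K,m,N)$ with the following property. Given a separate rule and an ordered list of $M$ distinct points for each coordinate, there are sublists $H_1,\dots,H_N$ of length $K$ on which the rule agrees, for untied data, with a simple $\Phi$.

*Proof:* Color each $N$-tuple of $(2m+1)$-element subsets of the lists by the table of decisions obtained from all assignments of its elements to the data positions. The number of colors depends only on $m$ and $N$. By the product Ramsey theorem [7], for large $M$ there are sublists of length $K$ on which the color is constant. On them the decision is a function $\Phi$ of the pattern. Identify each $H_i$ with $\{1,\dots,K\}$.

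Call an entry $\ell$ of $y$ *pivotal for $r$* if, in some pattern with restriction $r$, exchanging $y_\ell$ with an adjacent entry of $z$ changes $\Phi$. We claim that at most one entry is pivotal for $r$.

Suppose that $\ell\ne\ell'$ both are. Realize $r$ by data $(x,y)$ using the first $m+1$ multiples of $m+4$ in each coordinate. Choose $z$ according to the exchange for $\ell$. Place the exchanged entry at $y_\ell$, and all other entries at distance at least 2 from the entries of $(x,y)$. Choose $z'$ in the same way for $\ell'$.

Now move each of $y_\ell$ and $y_{\ell'}$ by $\pm1$. The resulting data are untied. The decision against $z$ is controlled by the first sign alone, and the decision against $z'$ by the second alone. One choice of signs gives an array $y^+$ with decision $C_1$ against $z$ and $C_2$ against $z'$. The opposite signs give an array $y^-$ with both decisions reversed. Then

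$$\hat f_N(x;y^+)\ge\hat g_N(x;z)>\hat f_N(x;y^-)\ge\hat g_N(x;z')>\hat f_N(x;y^+),$$

which is impossible.

Let $\ell(r)$ be the pivotal entry, or any entry if there is none. Take two patterns which agree in the quantities listed in 1). The entries of $x$ and the entry $y_{\ell(r)}$ cut their orderings into stretches. Corresponding stretches are shuffles of the same $y$-sequence and the same $z$-sequence. The two patterns are therefore connected by adjacent $y$–$z$ exchanges not involving $\ell(r)$, and none of these changes $\Phi$. This proves 1).

For 2), fix $x$ at the middle of each list. Realize each $r$ by an array $y_r$ whose entries are at odd distances from those of $x$. Realize each $s$ by an array $z_s$ at nonzero even distances. Every $(x,y_r,z_s)$ is untied, so we may take $\alpha(r)=\hat f_N(x;y_r)$ and $\beta(s)=\hat g_N(x;z_s)$. Q.E.D.

*Proposition 3:* Let a separate rule for real coordinates, $q<\infty$, and $\eta>0$ be given. There are a simple $\Phi$ and strictly increasing, piecewise linear maps $T_i:(0,1]\to\mathbb R$ with the following property. For every problem on $(0,1]$ with coordinate densities at most $q$, the conditional errors of $\Phi$ are within $\eta$ of those of the given rule on the problem transformed by the $T_i$.

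*Proof:* Divide $(0,1]$ into $K$ equal cells. The probability that two observations in some coordinate share a cell is at most $N(2m+1)^2q/K$. Take $K\ge(m+2)(m+4)$ so large that this is below $\eta/2$.

Choose increasing lists of $M$ real numbers such that every untied array drawn from them is a Lebesgue point of the indicator of (2a). Almost every choice will do. Apply Proposition 2. Let $T_i$ map the $k$th cell linearly and increasingly onto an interval of length $h$ centered at the $k$th point of $H_i$.

Consider an untied assignment of observations to cells. As $h\to0$, the fraction of the corresponding cube on which the transformed rule differs from $\Phi$ tends to zero. There are finitely many cubes, and the joint density of the data is at most $q^{(2m+1)N}$. A small enough $h$ therefore gives the result. Q.E.D.

The transformed distributions have densities, and their Kolmogorov and variational distances are unchanged.

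## V. No Gain from Added Coordinates

Divide $(0,1]$ in each coordinate into $n$ equal *blocks*. Mark a random set of the $nN$ blocks, in any way such that each block is marked with probability $p$. Divide each marked block into $q\ge2$ equal cells and select one of them, uniformly and independently.

In the *first model*, $f_i$ and $g_i$ give mass $1/n$ to every block and are uniform on unmarked blocks. In a marked block, $f_i$ is uniform on the selected cell and $g_i$ is uniform on the other cells. The *second model* interchanges $f_i$ and $g_i$.

*Proposition 4:* Let $\eta>0$. For all large $q$ and every simple $\Phi$, the mean of $Q_1$ in the first model plus the mean of $Q_2$ in the second is at least $1-p-\eta$.

*Proof:* In the first model, given $C_1$, the entries of $X$ and $Y$ in a marked block form an unbroken run in uniformly random order. As $q\to\infty$, the position of the run among the entries of $Z$ in that block becomes uniform. The second model, given $C_2$, is the same with $Y$ and $Z$ interchanged. There are finitely many patterns, so it suffices to prove the bound $1-p$ for the two limiting distributions. We couple them as follows.

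Use the same marked set in both. Assign every entry independently to a uniformly chosen block, again the same in both. In each unmarked block use one common uniformly random order.

In a marked block, insert a dummy entry for $X$ if the true one lies elsewhere. Draw independently a uniformly random list $\lambda$ of the entries of $X$ and $Y$ in the block, and a uniformly random list $\mu$ of the entries of $X$ and $Z$. For the first pattern, substitute the whole list $\lambda$ for the symbol $X$ in $\mu$. For the second, substitute $\mu$ for the symbol $X$ in $\lambda$. Then delete any dummy.

Both patterns have the required distributions, and they have the same $r$ and $s$. By property 1), they receive the same decision unless the entry $\ell(r)$ lies in a marked block.

Whatever the marked set is, the entries of $(X,Y)$ fall in independent uniform blocks and are uniformly ordered within each block. The block containing $\ell(r)$ is therefore independent of the marked set, and it is marked with probability $p$. So with probability at least $1-p$ the two decisions agree, in which case one of them is wrong. Q.E.D.

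*Theorem 2:* Let $m,N\ge1$, $n\ge2$, and $\eta>0$. For every separate rule there is a $1/(2n)$-separated problem with densities such that

$$Q\ge\frac12\Big(1-\frac1n\Big)-\eta, \tag{5a}$$

although every coordinate by itself has Bayes error exactly $\frac12(1-\frac1n)$, attained by an interval and its complement.

*Proof:* Mark one uniformly chosen block in each coordinate, so that $p=1/n$. Each pair has variational distance $1/n$, attained on the selected cell. At one of the two ends of that cell the distribution functions differ by at least $1/(2n)$. The densities are at most $q$. Apply Propositions 4 and 3, each with $\eta/2$. Q.E.D.

The right-hand side of (5a) involves neither $m$ nor $N$, so letting the training size grow with the dimension does not help. Taking $n$ large brings it as close to $\frac12$ as we like. For fixed $n$, the rule of Proposition 1 has error tending to zero exponentially on the same problems.

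### Example 1

Let $N=2$ and $n=1$, and mark one of the two coordinates at random, so that $p=\frac12$. After the maps $T_i$, one class lies inside an axis-parallel rectangle and the other outside it, with probability one. Propositions 3 and 4 show that for any $m$ and any separate rule, some such problem has $Q\ge\frac14-\eta$.

Thus, if it is not known which class is inside, no training size allows separate rules to learn rectangles in the plane to arbitrary accuracy uniformly over distributions. In this sense the restriction considered in [6] is a real one even when the classes do not overlap.

## VI. The Critical Separation

Theorem 2 concerns separations up to $1/4$. We now find how much separation overcomes the difficulty when $m$ is fixed.

*Proposition 5:* Let $h$ be a random density on $(0,1]$ with $0<\kappa\le h\le q$ and $Eh\equiv1$. Put $\theta=\kappa^{m+1}/(2m+1)!$. In a first model let the $f_i$ be independent copies of $h$ and the $g_i$ uniform. In a second model interchange them. For every $N$ and every simple $\Phi$, the mean of $Q_1$ in the first model plus the mean of $Q_2$ in the second is at least $\theta^2/8$.

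*Proof:* Let $P_1$ be the distribution of the pattern in the first model given $C_1$, and $P_2$ that in the second given $C_2$. Under each, the coordinates are independent, and every ordering of a coordinate has probability at least $\theta$.

Under $P_1$, $r$ is uniform by exchangeability, and $s$ is uniform because $Eh\equiv1$. By symmetry both are uniform under $P_2$.

Given $(r,s)$, property 1) says that $\Phi$ depends on the ordering in just one coordinate. Hence the decision described in property 2) is made with conditional probability at least $\theta$. The sum of the mean errors is therefore at least $\theta\delta$, where

$$\delta=P_1\{\alpha(r)<\beta(s)\}+P_2\{\alpha(r)\ge\beta(s)\}.$$

We show that $\delta\ge\theta/8$, and may assume $\delta\le1/8$. Lower all the values $\beta(s)$ slightly, so that $\alpha$ and $\beta$ have no common value and $\delta$ is unchanged.

For real $t$ put $u_t=1_{\alpha(r)>t}$ and $v_t=1_{\beta(s)>t}$. Their means are the same under $P_1$ and $P_2$. Consequently

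$$P_1\{u_t\ne v_t\}=E_2(u_t-v_t)+2P_1\{v_t>u_t\}\le2\delta. \tag{6a}$$

As $t$ increases, $Eu_t$ and $Ev_t$ fall from 1 to 0, and they never jump together. At the first $t$ where one is at most $\frac12$, the other exceeds $\frac12$. By (6a) both then lie in $[\frac14,\frac34]$, so both variances are at least $3/16$.

In one coordinate, the joint distribution of the two restrictions under $P_1$ dominates $\theta$ times the product of its marginals. Their maximal correlation is therefore at most $1-\theta$. For independent pairs, the maximal correlation of the vectors equals the largest maximal correlation of a pair [18]. Hence the correlation of $u_t$ and $v_t$ is at most $1-\theta$, and

$$2\delta\ge\operatorname{var}_1(u_t-v_t)\ge\theta(\operatorname{var}u_t+\operatorname{var}v_t)\ge3\theta/8.$$

Q.E.D.

### Example 2

Let $h$ equal $1+d$ on a randomly chosen half of $(0,1]$ and $1-d$ on the other, where $0<d<1$. Up to reflection, these are the densities of [16, Example 1] with constant $d_i$. Suppose each variable is recorded on an unknown increasing scale, and it is not known which class is the uniform one. By Propositions 3 and 5, no separate rule with fixed $m$ discriminates these problems perfectly and uniformly.

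*Theorem 3:* Consider $\varepsilon$-separated problems with continuous distribution functions.

a) If $\varepsilon<e^{-1/2}$, then for every $m$ there is a $c>0$ such that, for every $N$, every separate rule has $Q\ge c$ on some such problem.

b) If $e^{-1/2}<\varepsilon\le1$, then there are an $m$, a $c>0$, and an additive rule with $Q\le e^{-cN}$ for every $N$ and every such problem.

*Proof:* a) Put $\varepsilon_0=e^{-1/2}$. Draw $t$ from the density $2/(t+\varepsilon_0)$ on $[0,1-\varepsilon_0]$, whose integral is $2\ln(1/\varepsilon_0)=1$. Put mass $t+\varepsilon_0$ at $t$ and spread the remaining mass uniformly over $(1-\varepsilon_0,\varepsilon_0)$. With probability $\frac12$ reflect the result about $\frac12$.

This random distribution is at Kolmogorov distance at least $\varepsilon_0$ from the uniform distribution. Its mean has density 1 on the two outer intervals. It is constant on the middle interval, and so has density 1 there also.

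Replace the distribution by its histogram on $q$ equal cells, and mix with weight $\kappa$ on the uniform density. The resulting $h$ satisfies $Eh\equiv1$ and $\kappa\le h\le q$. Its distance from uniform is at least $(1-\kappa)(\varepsilon_0-1/q)$, which exceeds $\varepsilon$ for suitable $\kappa$ and $q$. Propositions 5 and 3 give the result with $c=\theta^2/20$.

b) Let $\psi_0(u)=\psi_0(1-u)=1/(u+\varepsilon)$ for $0\le u\le1-\varepsilon$, and let $\psi_0=0$ elsewhere on $[0,1]$. Its integral is $2\ln(1/\varepsilon)<1$. Choose a function $\psi\ge\psi_0$ with a finite Lipschitz constant $L$ and integral $1-2\gamma$, where $\gamma>0$. Let

$$V_N=\sum_{i=1}^N\,[\psi(\hat G_i(X_i))-\psi(\hat F_i(X_i))],$$

where $\hat F_i$ and $\hat G_i$ are the sample distribution functions.

Suppose $X$ comes from $C_1$, and drop the index $i$. Since $F(X)$ is uniform, $E\psi(F(X))=1-2\gamma$.

Suppose $F(w)-G(w)\ge\varepsilon$ for some $w$, and put $t=G(w)\le1-\varepsilon$. Then $G(X)\le t$ with probability at least $t+\varepsilon$, and on this event $\psi(G(X))\ge1/(t+\varepsilon)$. Thus $E\psi(G(X))\ge1$. The case $G(w)-F(w)\ge\varepsilon$ follows by reflection.

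Replacing $F$ or $G$ by its estimate changes the corresponding mean by at most $L/(2\sqrt m)$. For $m\ge(L/\gamma)^2$, every term of $V_N$ therefore has mean at least $\gamma$. By symmetry, every term has mean at most $-\gamma$ given $C_2$. The terms are independent and bounded, so Hoeffding's inequality applies. Q.E.D.

## VII. Other Classes of Separating Sets

Now let the coordinates take values in any measurable space. The *Littlestone dimension* [10] of $\mathcal A$ is the greatest depth of a complete binary tree, with points at its internal nodes, such that the in-or-out answers along each branch are those of some set in $\mathcal A$. The *dual* dimension is defined with points and sets interchanged. We use three known facts.

i) The Littlestone dimension is infinite if and only if, for every $M$, there are points $x_1,\dots,x_M$ and sets $A_1,\dots,A_M\in\mathcal A$ with $x_j\in A_k$ exactly when $j\le k$. This is due to Shelah and Hodges (see [1]). It follows that the dimension and its dual are finite together.

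ii) Let the dual dimension be $D<\infty$. Let $\xi_1,\dots,\xi_t$ be signs, and let $A_k\in\mathcal A$ depend on $\xi_1,\dots,\xi_{k-1}$. There are at most $(t+1)^D$ predictable 0–1 sequences such that, for each point $x$ and each choice of signs, one of them agrees with $(1_{A_k}(x))_{k\le t}$ [2], [14].

iii) The Vapnik–Chervonenkis dimension is at most the Littlestone dimension. If it is finite and $\mathcal A$ is countable, the sample distribution $\hat\mu$ of $m$ observations from $\mu$ satisfies $E\|\hat\mu-\mu\|_{\mathcal A}\to0$ uniformly in $\mu$ [17].

*Theorem 4:* Let $\mathcal A$ be a nonempty countable class of measurable sets.

a) Suppose its Littlestone dimension is infinite. Then for all $m,N\ge1$, $n\ge2$, and $\eta>0$, every separate rule satisfies (5a) on some problem which is $1/(2n)$-separated by $\mathcal A$.

b) Suppose its Littlestone dimension is finite. Then for every $\varepsilon>0$ there are an $m$, a $c>0$, and an additive rule with $Q\le e^{-cN}$ for every $N$ and every problem $\varepsilon$-separated by $\mathcal A$.

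*Proof:* a) Take the models used for Theorem 2, with $q$ large. Let $K$ be a large multiple of $nq$, and apply Proposition 2 to the lists supplied by i). Send $u\in(0,1]$ to the $\lceil Ku\rceil$th point of $H_i$.

Every initial segment of $H_i$ is cut out by $\mathcal A$, and the Kolmogorov distances are attained at multiples of $1/K$. The transformed problems are therefore $1/(2n)$-separated. On untied data the rule agrees with a simple $\Phi$, and ties have probability at most $N(2m+1)^2q/K$. Proposition 4 completes the proof.

b) Put $\eta=\varepsilon/14$. Let $\mathcal H$ be the countable set of finite sums of functions $\pm1_A$, $A\in\mathcal A$. Let $|h|$ be the least number of terms needed for $h\in\mathcal H$.

Consider a finite binary tree whose internal nodes carry sets from $\mathcal A$. Independent fair signs $\xi_k$ select a branch, of length $\tau\ge0$, with sets $A_1,\dots,A_\tau$. Write $S_t=\sum_{k\le t}\xi_k1_{A_k}$ and define

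$$W(h)=\eta|h|+\sup_{\text{trees}}E\Big[\sup_x\,\big(h(x)+S_\tau(x)\big)-\eta\tau\Big].$$

Extend a tree arbitrarily beyond its leaves. By ii) and Hoeffding's inequality for martingales,

$$P\{\sup_xS_t(x)\ge\eta t\}\le(t+1)^De^{-\eta^2t/2}.$$

Since $S_t\le t$, it follows that

$$\sup h+\eta|h|\le W(h)\le\sup h+\eta|h|+C, \tag{7a}$$

where $C=\sum_{t\ge1}t(t+1)^De^{-\eta^2t/2}<\infty$. The lower bound comes from the tree with $\tau=0$.

Join two trees below a root carrying $A$, and use $|h\pm1_A|\le|h|+1$. This gives

$$W(h+1_A)+W(h-1_A)\le2W(h)+4\eta. \tag{7b}$$

Write $\mu(h)=\int h\,d\mu$. For a sample $y$ with sample distribution $\hat\mu$, let $h_y$ be the first element, in a fixed enumeration of $\mathcal H$, which maximizes $\hat\mu(h)-W(h)$ to within $\eta$. Comparison with $h=0$ and (7a) give $|h_y|\le\Lambda\equiv1+C/\eta$. We use the bounded measurable score

$$a_i(x,y)=b_i(x,y)=h_y(x)-W(h_y).$$

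Fix a coordinate, with distributions $f,g$ and samples $y,z$. Let $\hat f,\hat g$ be the sample distributions, and put $\delta_1=\|\hat f-f\|_{\mathcal A}$ and $\delta_2=\|\hat g-g\|_{\mathcal A}$. Choose $\phi=\pm1_A$ with $f(\phi)-g(\phi)\ge\varepsilon-\eta$.

Comparing $h_z$ with $h_z-\phi$ gives $W(h_z-\phi)\ge W(h_z)-\hat g(\phi)-\eta$. Hence by (7b),

$$W(h_z+\phi)\le W(h_z)+\hat g(\phi)+5\eta. \tag{7c}$$

Comparing $h_y$ with $h_z+\phi$, and then replacing $\hat f$ by $f$, gives

$$f(h_y)-W(h_y)\ge f(h_z+\phi)-W(h_z+\phi)-\eta-(2\Lambda+1)\delta_1. \tag{7d}$$

Given $C_1$ and the training data, the term of $V_N$ for this coordinate has mean

$$[f(h_y)-W(h_y)]-[f(h_z)-W(h_z)].$$

By (7c) and (7d), this is at least $\varepsilon-7\eta-(2\Lambda+1)\delta_1-\delta_2$. By iii), we can choose $m$, independently of $f$ and $g$, so that its expectation is at least $\varepsilon/4$. By symmetry the mean given $C_2$ is at most $-\varepsilon/4$. Hoeffding's inequality gives the result. Q.E.D.

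For pooled rules, finite Vapnik–Chervonenkis dimension is already enough. In each coordinate, use $m-1$ vectors from each class to choose a set $A$, from $\mathcal A$ or its complements, with nearly the largest sample value of $f_i(A)-g_i(A)$. The term $2\cdot1_A(X_i)-1_A(Y_{mi})-1_A(Z_{mi})$ then has opposite means in the two classes. By iii), its mean given $C_1$ is at least $\varepsilon/2$ for large $m$.

The scores in Theorems 3b) and 4b) are not logarithms of normalized densities. If there is a nonatomic reference probability and randomization is allowed, this is easily remedied. Multiply the exponential of the bounded score by a fixed small constant, and put the missing mass on a randomly chosen one of $M$ cells of equal reference measure. The errors change by at most $2N/M$.

The lower bounds in Theorems 2–4 also hold for rules using such a random seed with finitely many values. One applies Ramsey's theorem to all values of the seed at once, and averages the bounds of Propositions 4 and 5, whose models do not depend on the rule.

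## VIII. Conclusions

The failure of perfect discrimination observed in [16] cannot in general be cured by better density estimates. When the scales of the variables are unrestricted, estimating the two classes separately can lose the benefit of all coordinates but one. With fixed training size, the Kolmogorov separation at which uniformly perfect discrimination becomes possible is $e^{-1/2}\approx0.607$. For a countable class of sets, every positive separation is enough exactly when the Littlestone dimension is finite.

The unfavorable densities are very irregular, and the results do not exclude good behavior under smoothness assumptions. We have not decided the case $\varepsilon=e^{-1/2}$. It is also open whether the training size in Theorem 4b) can be made independent of $\varepsilon$, as it is in Proposition 1.
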